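\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}
\newcommand{\cspan}{\overline{\spn}\,}

\begin{document}

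\title{\textsc{The projection onto the cross of a graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Krishan Lal, and Wang proved that the cross, the set of orthogonal pairs in a real Hilbert space $X$, is proximinal, and they computed its projection. We place a vector at each vertex of a graph, prescribe an inner product on each edge, and determine exactly how far both assertions extend.

For a connected graph on $n\geq2$ vertices, the Lagrange multiplier formula for the projection holds at every point in precisely four cases: $\dim X\geq n$; the graph is bipartite and $\dim X=n-1$; the prescribed values vanish and the graph is complete bipartite; the prescribed values vanish, $\dim X=1$, and the graph is perfect. For an arbitrary graph, the constraint set, if nonempty, is proximinal whenever $X$ is finite-dimensional or nonseparable. When $X=\ell^2$, it is proximinal if and only if every infinite component is complete bipartite with vanishing prescribed values. In particular, a square-summable sequence of vectors need not have a nearest orthogonal sequence.
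\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\begin{gathered}
\text{$X\neq\{0\}$ is a real Hilbert space,}\\
\text{$G=(V,E)$ is a simple graph, and $\gamma=(\gamma_{uv})_{uv\in E}\in\RR^E$.}
\end{gathered}}
\end{equation}
The set $V$ may have any cardinality. The Hilbert space of families $x=(x_v)_{v\in V}$ in $X$ with $\|x\|^2:=\sum_v\|x_v\|^2<\infty$ is denoted by $\ell^2(V;X)$, or by $X^V$ if $V$ is finite. We study the distance function $d_C$ and the set-valued projection $P_C$ of the closed set
\begin{equation}\label{e:C}
\boxed{C:=C_{G,\gamma}(X):=\menge{x\in\ell^2(V;X)}{\scal{x_u}{x_v}=\gamma_{uv}\text{ for all }uv\in E},}
\end{equation}
which we call the \emph{cross of $G$ at level $\gamma$}. We write $C(Y)$ when $X$ is replaced by a Hilbert space $Y$, and $Y\supseteq X$ means that $X$ is a closed subspace of $Y$. Instances of \eqref{e:C} have been studied in several fields.
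\begin{itemize}
\item If $G$ is one edge and $\gamma=0$, then $C$ is the usual cross. Bauschke, Krishan Lal, and Wang \cite[Theorem~4.4]{BKW1} proved that it is \emph{proximinal}, i.e., that $P_C$ has nonempty values, and they found all nearest points. For $x_0\neq\pm y_0$, their formula is
\begin{equation}\label{e:BKW}
P_C(x_0,y_0)=\begin{pmatrix}1&\lambda\\ \lambda&1\end{pmatrix}^{-1}\begin{pmatrix}x_0\\y_0\end{pmatrix},
\qquad
\lambda=\frac{\|x_0+y_0\|-\|x_0-y_0\|}{\|x_0+y_0\|+\|x_0-y_0\|}.
\end{equation}
They later treated $\gamma\neq0$ in \cite{BKW2} and hyperbolic paraboloids in \cite{BKW3}. Each of these sets is defined by a single equation.
\item If $G$ is finite and complete bipartite and $X=\RR^d$, then $C$ is Elser's \emph{matrix product constraint} $AB^{\mathsf T}=\Gamma$. He gives a nearest point for $\Gamma=0$ and an iterative approximation scheme for invertible $\Gamma$; see \cite[Sections~2.2--2.3]{Elser}.
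\item If $G$ is complete and $\gamma=0$, then projecting onto $C$ amounts to the minimum-error discrimination of pure quantum states by projective measurements. It is classical that enlarging the space can help for three states, but not for finitely many linearly independent ones; see \cite{Holevo,Helstrom,EMV}.
\item If $\gamma=0$, then the points of $C$ are the \emph{orthogonal representations} that underlie the Lov\'asz theta function; see \cite[Section~9.3]{GLS}.
\item If $V$ and $\dim X$ are finite, then projecting onto $C$ is a \emph{quadratic matrix program}. Beck's general strong duality theorem \cite{Beck} requires $\dim X\geq|E|$; see also \cite{BDT,WKK}. For the related problem of finding a nearest rectangular symplectic matrix, Xie, Zhu, and Tang \cite{XZT} recently found the sharp dimension threshold for strong duality.
\end{itemize}

As observed in \cite{BKW1,BKW2} for one edge, the usual sufficient conditions for proximinality do not apply.

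\begin{lemma}[\bf weak closure of $C$]
Suppose that $V$ is finite, $E\neq\varnothing$, and $X$ is infinite-dimensional. Then $C$ is weakly sequentially dense in $X^V$, and it is neither weakly closed nor convex.
\end{lemma}
\begin{proof}
Let $x\in X^V$. By taking the diagonal large, we find a positive definite matrix $S$ with $S_{uv}=\gamma_{uv}-\scal{x_u}{x_v}$ for $uv\in E$. Choose pairwise orthogonal subspaces $X_1,X_2,\ldots$ of dimension $|V|$, orthogonal to every $x_v$, and $y^j\in X_j^V$ with Gram matrix $S$. Then $x+y^j\in C$ and $y^j\rightharpoonup0$. The rest follows because $C$ is a closed proper subset of $X^V$.
\end{proof}

We classify the triples $(G,\gamma,X)$ to which each half of \cite[Theorem~4.4]{BKW1} extends. \emph{For a connected graph on $n\geq2$ vertices, the extension of \eqref{e:BKW} holds everywhere once $\dim X\geq n$, or $\dim X\geq n-1$ in the bipartite case, however many edges there are. Below this threshold it fails on a nonempty open set, with exactly two families of exceptions. For an arbitrary graph, a nonempty $C$ fails to be proximinal exactly when $X$ is separable and infinite-dimensional and some infinite component is not a complete bipartite graph at level zero.}

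Section~\ref{s:known} lists the facts that we borrow. Section~\ref{s:aux} develops an existence criterion, an obstruction, and the multiplier formula. The two classifications, Theorems~\ref{t:formula} and~\ref{t:prox}, are proved in Section~\ref{s:main}.

A complete bipartite graph has two nonempty, possibly infinite, sides. If $G$ is connected and bipartite, we call its sides $L$ and $R$ and put $\sigma_v:=1$ on $L$ and $\sigma_v:=-1$ on $R$. Standard unit vectors are written $\delta_v$, and $\Gram(x):=(\scal{x_u}{x_v})_{u,v}$.

\section{Known results}\label{s:known}

None of the results in this section is new. The first is the standard description of Gram matrices.

\begin{fact}\label{f:gram}
A positive semidefinite kernel $S$ on a countable set is the Gram matrix of a family in any given infinite-dimensional Hilbert space. If the set is finite, then dimension at least $\rank S$ suffices.
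\end{fact}

\begin{fact}[\bf Gr\"otschel--Lov\'asz--Schrijver]\label{f:GLS}
Let $G$ be finite. For $w\in\RR_+^V$, let $\alpha(G,w)$ be the largest weight of a stable set. Let $\vartheta(G,w)$ be the maximum of $\sum_vw_v\scal{e}{f_v}^2$ over unit vectors $e$ and $(f_v)_{v\in V}$, in a Euclidean space of arbitrary dimension, with $f_u\perp f_v$ for $uv\in E$. Then $G$ is perfect if and only if $\alpha(G,w)=\vartheta(G,w)$ for all $w\in\RR_+^V$.
\end{fact}
\begin{proof}
See \cite[Section~9.3]{GLS}.
\end{proof}

\begin{fact}\label{f:graph}
A connected graph with at least two vertices is complete bipartite if and only if it contains neither a triangle nor an induced path on four vertices.
\end{fact}
\begin{proof}
Necessity is clear. Suppose that neither subgraph occurs. A shortest odd cycle is induced, so there is no odd cycle. Two nonadjacent vertices on opposite sides would be at distance at least $3$, and a shortest path between them is induced. So there are no such vertices.
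\end{proof}

The next result is Helstrom's solution of the two-state discrimination problem \cite{Helstrom}. Elser \cite[Section~2.2]{Elser} gives it as a projection formula for matrices. We include the proof because we need infinite sides.

\begin{fact}\label{f:hel}
Suppose that $G$ is complete bipartite and $\gamma=0$. Let $p\in\ell^2(V;X)$, and let $T_+$ and $T_-$ be the positive and negative parts of the trace class operator $T:=\sum_v\sigma_v\scal{\cdot}{p_v}p_v$. Then $d_C^2(p)=\frac12(\|p\|^2-\tr|T|)$, and $P_C(p)$ is the nonempty set of all
\begin{equation}\label{e:hel}
\big((P_Up_v)_{v\in L},(P_{U^\perp}p_v)_{v\in R}\big),
\end{equation}
where $U$ is a closed subspace with $\ran T_+\subseteq U\subseteq\ker T_-$.
\end{fact}
\begin{proof}
The set $C$ is the union of the subspaces $\ell^2(L;U)\times\ell^2(R;U^\perp)$ over all closed subspaces $U$ of $X$. The projection of $p$ onto such a subspace is \eqref{e:hel}. Its squared distance from $p$ is
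\[
\sum_{v\in L}\|p_v\|^2-\tr(P_UT)=\tfrac12\big(\|p\|^2-\tr|T|\big)+\tr(P_{U^\perp}T_+)+\tr(P_UT_-).
\]
The last two terms are nonnegative. Both vanish exactly when $\ran T_+\subseteq U\subseteq\ker T_-$, as happens for $U=\ker T_-$.
\end{proof}

\section{Auxiliary results}\label{s:aux}

The first three results allow $G$ to be infinite.

\begin{lemma}\label{l:restrict}
Let $F$ be the subgraph induced by $W\subseteq V$, and suppose that $\gamma$ vanishes on every edge of $G$ that is not an edge of $F$. If $p\in\ell^2(V;X)$ vanishes outside $W$, then $P_C(p)$ consists of the extensions by zero of the points of $C_{F,\gamma}(X)$ nearest to $p|_W$.
\end{lemma}
\begin{proof}
Restriction to $W$ and extension by zero preserve the constraints, and $\|x-p\|^2=\|x|_W-p|_W\|^2+\sum_{v\notin W}\|x_v\|^2$.
\end{proof}

\begin{proposition}[\bf existence]\label{p:room}
Suppose that $C\neq\varnothing$, let $p\in\ell^2(V;X)$, and set $X_0:=\cspan\{p_v\}_{v\in V}$. If $X_0^\perp$ is infinite-dimensional, then $P_C(p)\neq\varnothing$.
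\end{proposition}
\begin{proof}
Take $x^j\in C$ with $\|x^j-p\|\to d_C(p)$. This sequence is bounded, and all its terms vanish outside one countable set $W\subseteq V$. By a diagonal argument, we may assume that
\[
P_{X_0}x^j_v\rightharpoonup\bar x_v\in X_0\quad\text{and}\quad\langle x^j_u,x^j_v\rangle\to K_{uv}\qquad(u,v\in W).
\]
For finitely supported $k\in\RR^W$, weak lower semicontinuity of the norm gives $\|\sum_vk_v\bar x_v\|^2\leq\sum_{u,v}k_uk_vK_{uv}$. By Fact~\ref{f:gram}, $K-\Gram(\bar x)$ is therefore the Gram matrix of a family $(y_v)_{v\in W}$ in $X_0^\perp$. Put $x_v:=\bar x_v+y_v$ on $W$ and $x_v:=0$ elsewhere. For all $u,v\in V$, we have $\scal{x_u}{x_v}=\lim_j\langle x_u^j,x_v^j\rangle$ and $\scal{x_v}{p_v}=\lim_j\langle x_v^j,p_v\rangle$. Hence $x$ satisfies the constraints, and $\|x_v-p_v\|=\lim_j\|x^j_v-p_v\|$. Fatou's lemma yields $\sum_v\|x_v-p_v\|^2\leq d_C^2(p)$, so $x\in P_C(p)$.
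\end{proof}

We next construct data that lie in a hyperplane although none of their nearest points does. The certificate of optimality is a weighted graph Laplacian, used much as stress matrices are used in rigidity theory \cite{Connelly}.

\begin{proposition}[\bf obstruction]\label{p:obs}
Suppose that $G$ is connected and that $V$ is finite or countable, with $|V|\geq2$. Let $(\omega_{uv})_{uv\in E}$ be positive and summable, and let $z\in\RR^V$ satisfy
\begin{equation}\label{e:z}
z_v^2=\sum_{u:\,uv\in E}\omega_{uv}\qquad(v\in V).
\end{equation}
Let $Y$ be a Hilbert space, and let $x\in C(Y)$ and $e\in Y$ be such that
\begin{enumerate}[(i)]
\item\label{o:1} $\cspan\{x_v\}_{v\in V}=Y$;
\item\label{o:2} $\scal{x_v}{e}=z_v$ for all $v\in V$;
\item\label{o:3} if $G$ is bipartite, then $x_a/z_a=x_b/z_b$ for some $a\in L$ and $b\in R$.
\end{enumerate}
Then $H:=\{e\}^\perp$ is a closed hyperplane of $Y$, and there is $p\in\ell^2(V;H)$ with
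\[
x\in P_{C(Y)}(p)\quad\text{and}\quad P_{C(Y)}(p)\cap\ell^2(V;H)=\varnothing.
\]
\end{proposition}
\begin{proof}
Every $z_v$ is nonzero, so $e\neq0$. On $\ell^2(V;Y)$, consider the symmetric bilinear form
\[
Q(y,y'):=\sum_{uv\in E}\omega_{uv}\scal{\frac{y_u}{z_u}-\frac{y_v}{z_v}}{\frac{y'_u}{z_u}-\frac{y'_v}{z_v}}.
\]
By \eqref{e:z}, $\sum_{uv\in E}\omega_{uv}(\|y_u\|^2/z_u^2+\|y_v\|^2/z_v^2)=\|y\|^2$. It follows that $0\leq Q(y,y)\leq2\|y\|^2$ and that
\begin{equation}\label{e:Qconst}
Q(y,y)=\|y\|^2-2\sum_{uv\in E}\frac{\omega_{uv}\gamma_{uv}}{z_uz_v}\qquad(y\in C(Y)),
\end{equation}
with an absolutely convergent series. Let $p\in\ell^2(V;Y)$ represent the bounded functional $Q(x,\cdot)$. Testing with the family that equals $e$ at $v$ and $0$ elsewhere, we obtain from \ref{o:2} that
\[
\scal{p_v}{e}=\sum_{u:\,uv\in E}\frac{\omega_{uv}}{z_v}\scal{\frac{x_v}{z_v}-\frac{x_u}{z_u}}{e}=0.
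\]
Thus $p\in\ell^2(V;H)$. For $y\in C(Y)$, \eqref{e:Qconst} gives
\[
\|y-p\|^2-\|x-p\|^2=Q(y,y)-Q(x,x)-2Q(x,y-x)=Q(y-x,y-x).
\]
Hence $x\in P_{C(Y)}(p)$. Since $G$ is connected, every $y\in P_{C(Y)}(p)$ has the form $y_v=x_v+z_vh$ for a single vector $h\in Y$.

Assume that such a $y$ lies in $\ell^2(V;H)$. Then $\scal he=-1$ by \ref{o:2}. Set
\[
g:=h+\tfrac12\|h\|^2e\quad\text{and}\quad\beta_v:=\frac{\scal{g}{x_v}}{z_v}=\frac{\scal{h}{x_v}}{z_v}+\tfrac12\|h\|^2.
\]
For every edge $uv$, we have $0=\scal{y_u}{y_v}-\scal{x_u}{x_v}=z_uz_v(\beta_u+\beta_v)$. If $G$ has an odd cycle, then this and connectedness force $\beta=0$. If $G$ is bipartite, then $\beta$ is a multiple of $\sigma$, and $\beta_a=\beta_b$ by \ref{o:3}; so again $\beta=0$. Now \ref{o:1} gives $g=0$, which contradicts $\scal gh=\frac12\|h\|^2>0$.
\end{proof}

Until the end of this section,
\begin{equation}\label{e:finite}
\boxed{\text{$G$ is finite and connected, and $n:=|V|\geq2$.}}
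\end{equation}
Matrices in $\RR^{V\times V}$ act on $X^V$ by $(Mx)_u:=\sum_vM_{uv}x_v$. The matrix in \eqref{e:BKW} will be replaced by a member of the compact convex set
\begin{equation}
\MM:=\menge{M=M^{\mathsf T}\succeq0}{M_{vv}=1\text{ for all }v,\ M_{uv}=0\text{ if }u\neq v\text{ and }uv\notin E}.
\end{equation}
With $\gamma(M):=2\sum_{uv\in E}\gamma_{uv}M_{uv}$, we have
\begin{equation}\label{e:quad}
\scal{x}{Mx}=\|x\|^2+\gamma(M)\qquad(x\in C,\ M\in\MM).
\end{equation}
For $p\in X^V$, the Lagrangian dual function on $\MM$ is
\begin{equation}\label{e:phi}
\begin{split}
\varphi_p(M)&:=\inf_{x\in X^V}\big(\scal x{Mx}-2\scal xp+\|p\|^2-\gamma(M)\big)\\
&\phantom{:}=\begin{cases}\|p\|^2-\gamma(M)-\langle p,M^\dagger p\rangle,&\text{if $p\in M(X^V)$;}\\-\infty,&\text{otherwise,}\end{cases}
\end{split}
\end{equation}
where $M^\dagger$ is the Moore--Penrose inverse. As an infimum of affine functions, $\varphi_p$ is concave and upper semicontinuous. Since $\varphi_p(\Id)=0$, it attains a finite maximum on $\MM$. In line with the terminology of \cite{CHS}, we say that
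\begin{equation}
\boxed{\text{$p\in X^V$ is \emph{exact} if $p=Mx$ for some $M\in\MM$ and some $x\in C$.}}
\end{equation}

\begin{proposition}[\bf multiplier formula]\label{p:cert}
A point $p\in X^V$ is exact if and only if, for every maximizer $M$ of $\varphi_p$,
\begin{equation}\label{e:formula}
P_C(p)=\menge{x\in C}{Mx=p}\neq\varnothing\quad\text{and}\quad d_C^2(p)=\varphi_p(M).
\end{equation}
\end{proposition}
\begin{proof}
Clearly \eqref{e:formula} implies exactness. If $x\in C$ and $\varphi_p(M)$ is finite, then \eqref{e:quad} and \eqref{e:phi} give
\begin{equation}\label{e:gap}
\|x-p\|^2=\varphi_p(M)+\langle Mx-p,M^\dagger(Mx-p)\rangle.
\end{equation}
The last term is nonnegative. Because $Mx-p\in M(X^V)$, it vanishes if and only if $Mx=p$. Now let $p=M'x'$ with $M'\in\MM$ and $x'\in C$. Then $\max\varphi_p\leq d_C^2(p)\leq\|x'-p\|^2=\varphi_p(M')$. So equality holds throughout, and \eqref{e:formula} follows from \eqref{e:gap}.
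\end{proof}

Let $N(p):=\menge{k\in\RR^V}{\sum_vk_vp_v=0}$. We call $p$ \emph{nondegenerate} if $N(p)=\{0\}$, or if $G$ is bipartite and
\begin{equation}\label{e:nondeg}
\sum_{v\in L}k_v^2\neq\sum_{v\in R}k_v^2\qquad\text{for all }k\in N(p)\smallsetminus\{0\}.
\end{equation}
For one edge and $p=(x_0,y_0)$, this is the condition $x_0\neq\pm y_0$.

\begin{proposition}\label{p:dual}
Let $p\in X^V$.
\begin{enumerate}[(i)]
\item\label{d:1} If $\dim X\geq n$, then $p$ is exact.
\item\label{d:2} If $p$ is nondegenerate, then $p$ is exact, every maximizer $M$ of $\varphi_p$ is invertible, and $P_C(p)=\{M^{-1}p\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the logarithmic barrier of semidefinite programming. Let $X_0:=\spn\{p_v\}_{v\in V}$ and $0<\varepsilon\leq1$. The function $\varphi_p$ is bounded above on $\MM$ and smooth on the positive definite members of $\MM$. Hence $\varphi_p+\varepsilon\log\det$ has a positive definite maximizer $M_\varepsilon\in\MM$. Put $x^\varepsilon:=M_\varepsilon^{-1}p\in X_0^V$ and $S_\varepsilon:=\varepsilon M_\varepsilon^{-1}$. Differentiating with respect to the free entry $M_{uv}=M_{vu}$ gives
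\[
\scal{x_u^\varepsilon}{x_v^\varepsilon}+(S_\varepsilon)_{uv}=\gamma_{uv}\qquad(uv\in E).
\]
Computing $\tr\big(M_\varepsilon(\Gram(x^\varepsilon)+S_\varepsilon)\big)$ in two ways, we find that
\[
\|x^\varepsilon\|^2+\tr S_\varepsilon+\gamma(M_\varepsilon)=\scal{x^\varepsilon}{p}+\varepsilon n.
\]
Thus $x^\varepsilon$ and $S_\varepsilon$ are bounded. Letting $\varepsilon\to0$ along a suitable sequence, we obtain $\bar M\in\MM$, $\bar x\in X_0^V$, and $S\succeq0$ with
\begin{equation}\label{e:KKT}
\bar M\bar x=p,\qquad\bar MS=0,\qquad\scal{\bar x_u}{\bar x_v}+S_{uv}=\gamma_{uv}\quad(uv\in E).
\end{equation}
Note also that $\ker M\subseteq N(p)$ whenever $M\in\MM$ and $p=Mx$ for some $x\in X^V$, because $\sum_vk_vp_v=\sum_v(Mk)_vx_v$.

\ref{d:1}: We have $\rank S\leq\dim\ker\bar M\leq\dim N(p)=n-\dim X_0\leq\dim X_0^\perp$. By Fact~\ref{f:gram}, $S=\Gram(y)$ for some $y\in(X_0^\perp)^V$. Then $\|\bar My\|^2=\tr(\bar MS\bar M)=0$. So \eqref{e:KKT} shows that $\bar x+y\in C$ and $\bar M(\bar x+y)=p$.

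\ref{d:2}: If $G$ is bipartite and $J:=\operatorname{diag}(\sigma)$, then $JM+MJ=2J$ for all $M\in\MM$, and hence $k^{\mathsf T}Jk=0$ for $k\in\ker M$. Under either form of nondegeneracy, every $M\in\MM$ with $p\in M(X^V)$ is therefore invertible. This applies to $\bar M$, so $S=0$, $\bar x\in C$, and $p$ is exact. It also applies to every maximizer of $\varphi_p$, and Proposition~\ref{p:cert} finishes the proof.
\end{proof}

Exactness means that a larger space does not bring the constraint set any closer.

\begin{corollary}\label{c:crit}
For $p\in X^V$, the following are equivalent:
\begin{enumerate}[(i)]
\item $p$ is exact;
\item $P_{C(Y)}(p)$ meets $X^V$ for every $Y\supseteq X$;
\item $P_{C(Y)}(p)$ meets $X^V$ for some $Y\supseteq X$ with $\dim Y\geq n$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $p=Mx$ with $M\in\MM$ and $x\in C$, then \eqref{e:gap}, applied in $Y$, gives $x\in P_{C(Y)}(p)$. So (i) implies (ii), which implies (iii). Under (iii), take $x\in P_{C(Y)}(p)\cap X^V\subseteq C$. Propositions~\ref{p:dual}\ref{d:1} and~\ref{p:cert}, applied in $Y$, provide $M\in\MM$ with $Mx=p$.
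\end{proof}

\begin{lemma}\label{l:limit}
Suppose that $X$ is finite-dimensional. Let $\gamma^j\to\gamma'$ in $\RR^E$ and $p^j\to p$ in $X^V$, where $p^j=M_jx^j$ with $M_j\in\MM$ and $x^j\in C_{G,\gamma^j}(X)$. Then a subsequence of $(M_j,x^j)$ converges to some $(M,x)\in\MM\times C_{G,\gamma'}(X)$ with $Mx=p$. In particular, the exact points form a closed set.
\end{lemma}
\begin{proof}
By \eqref{e:quad}, $\|x^j\|^2+\gamma^j(M_j)=\langle x^j,p^j\rangle$. Hence $(x^j)$ is bounded, and compactness applies.
\end{proof}

\section{Main results}\label{s:main}

We treat the cases one at a time and then collect them. In the first three propositions, we assume \eqref{e:finite} and write
\begin{equation}
d:=\dim X,\qquad
\nu:=\begin{cases}n-1,&\text{if $G$ is bipartite;}\\ n,&\text{otherwise.}\end{cases}
\end{equation}

\begin{proposition}\label{p:suff}
The following hold.
\begin{enumerate}[(i)]
\item\label{s:1} If $d\geq\nu$, then every point of $X^V$ is exact, and the nondegenerate points contain a dense open set.
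\item\label{s:2} If $\gamma=0$ and $G$ is complete bipartite, then every point is exact.
\item\label{s:3} If $\gamma=0$ and $d=1$, then every point is exact if and only if $G$ is perfect.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{s:1}: If $d\geq n$, then Proposition~\ref{p:dual}\ref{d:1} applies, and the linearly independent families form a dense open set. So let $G$ be bipartite and $d=n-1$. View $p$ as an $n\times(n-1)$ matrix, and let $m_v(p)$ be the minor obtained by deleting row $v$. The polynomial $\Delta(p):=\sum_v\sigma_vm_v(p)^2$ is nonzero, as one sees by letting one $p_v$ vanish while the others form a basis. If $\Delta(p)\neq0$, then $N(p)$ is spanned by a vector with entries $\pm m_v(p)$, so \eqref{e:nondeg} holds. Such points form a dense open set, and they are exact by Proposition~\ref{p:dual}\ref{d:2}. By Lemma~\ref{l:limit}, all points are exact.

\ref{s:2}: By Fact~\ref{f:hel}, the distance is attained and does not change when $X$ is enlarged. Apply Corollary~\ref{c:crit}.

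\ref{s:3}: Write $X=\RR e$ with $\|e\|=1$, let $p\in X^V$, and set $w_v:=\|p_v\|^2$. The points of $C$ are the families with stable support. So $d_C^2(p)=\|p\|^2-\alpha(G,w)$, and this distance is attained. If $Y\supseteq X$ is infinite-dimensional, then $C(Y)$ is the union of the subspaces $\prod_v\RR f_v$, where the $f_v$ are unit vectors with $f_u\perp f_v$ for $uv\in E$. Hence $d_{C(Y)}^2(p)=\|p\|^2-\vartheta(G,w)$. Now combine Corollary~\ref{c:crit} and Fact~\ref{f:GLS}.
\end{proof}

\begin{proposition}\label{p:zero}
Suppose that $\gamma=0$, that $G$ is not complete bipartite, and that $2\leq d<\nu$. Then some point of $X^V$ is not exact.
\end{proposition}
\begin{proof}
We first find a connected induced subgraph $F$ and a proper colouring $\chi$ of $F$ that uses exactly $d+1$ colours, such that
\begin{equation}\label{e:colour}
\text{$F$ is not bipartite, or two vertices on opposite sides of $F$ share a colour.}
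\end{equation}
If $d=n-1$, then $G$ is not bipartite, and we take $F=G$ with distinct colours. Otherwise $4\leq d+2\leq n$. Start from a triangle or an induced path on four vertices (Fact~\ref{f:graph}), and add neighbouring vertices one at a time. This yields a connected induced subgraph $F_0$ on $d+2$ vertices that is not complete bipartite. If $F_0$ is complete, let $F$ be a clique on $d+1\geq3$ of its vertices, with distinct colours. If not, let $F=F_0$ and choose distinct nonadjacent vertices $a$ and $b$ of $F$, on opposite sides if $F$ is bipartite. Give $a$ and $b$ the same colour, and give every other vertex its own colour. In each case \eqref{e:colour} holds.

We apply Proposition~\ref{p:obs} to $F$ with
\[
\omega_{uv}=1,\quad z_v=\sqrt{\deg_Fv},\quad Y=\RR^{d+1},\quad x_v=z_v\delta_{\chi(v)},\quad e=(1,\ldots,1).
\]
Here $x\in C_{F,0}(Y)$ because $\chi$ is proper, conditions \ref{o:1} and \ref{o:2} are clear, and \ref{o:3} follows from \eqref{e:colour}. Identify the $d$-dimensional space $H$ with $X$, and extend the resulting $p$ by zero to $V$. By Lemma~\ref{l:restrict}, $P_{C(Y)}(p)$ misses $X^V$. By Corollary~\ref{c:crit}, $p$ is not exact.
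\end{proof}

At nonzero levels, the threshold has no exceptions.

\begin{proposition}\label{p:nonzero}
Suppose that $\gamma\neq0$ and $d<\nu$. Then some point of $X^V$ is not exact.
\end{proposition}
\begin{proof}
Note that $n\geq3$. Assume that all points are exact, and let $p\in X^V$. For each integer $j\geq1$, exactness of $jp$ gives $M_j\in\MM$ and $x^j\in C_{G,\gamma/j^2}(X)$ with $M_jx^j=p$. By Lemma~\ref{l:limit}, along a subsequence,
\begin{equation}\label{e:scale}
x^j\to x\in C_{G,0}(X),\quad\text{where $Mx=p$ for some $M\in\MM$.}
\end{equation}
Thus every point is also exact at level $0$. By \eqref{e:gap}, $x$ is a point of $C_{G,0}(X)$ nearest to $p$.

\emph{Case 1: $d=1$}, say $X=\RR$. Choose an edge $ab$ with $\gamma_{ab}\neq0$. Some third vertex $c$ is adjacent to $a$ or $b$, say to $a$. Take $p=\delta_c$. This point lies in $C_{G,0}(\RR)$, so $x=\delta_c$ in \eqref{e:scale}. But $\gamma_{ab}x^j_c=j^2x_a^jx_b^jx_c^j=\gamma_{ac}x_b^j$. In the limit we get $\gamma_{ab}=0$, a contradiction.

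\emph{Case 2: $d\geq2$.} By Proposition~\ref{p:zero}, $G$ is complete bipartite, and so $d\leq n-2$. View $\gamma$ as a matrix $\Gamma\in\RR^{L\times R}$ of rank $r\geq1$. Since $C\neq\varnothing$, we have $r\leq d$. For orthogonal matrices $O_L$ and $O_R$ and every $Y\supseteq X$, the matrix $\operatorname{diag}(O_L,O_R)$ acts isometrically on $Y^V$, preserves $X^V$, and maps the cross at level $\Gamma$ onto the cross at level $O_L\Gamma O_R^{\mathsf T}$. By Corollary~\ref{c:crit} and the singular value decomposition, we may thus assume that $\gamma$ takes positive values $s_1,\ldots,s_r$ on disjoint edges $a_1b_1,\ldots,a_rb_r$ and vanishes elsewhere.

Split $W:=V\smallsetminus\{a_1,b_1\}$ into the $r-1$ pairs $\{a_i,b_i\}$ with $i\geq2$ and $n-2r$ singletons. Because $r-1\leq d\leq n-2$, we can write $X$ as an orthogonal sum with one summand of dimension $1$ or $2$ for each pair, and one of dimension $0$ or $1$ for each singleton. For each pair, choose $p_{a_i}$ and $p_{b_i}$ that span its summand and have inner product $s_i$. For each singleton $v$, choose $p_v$ that spans its summand. Put $p_{a_1}:=p_{b_1}:=0$. For $Y:=X\oplus\RR$ and $y\in C(Y)$,
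\[
\|y-p\|^2=2s_1+\|y_{a_1}-y_{b_1}\|^2+\sum_{v\in W}\|y_v-p_v\|^2.
\]
The value $2s_1$ is attained by $y_{a_1}=y_{b_1}=(0,\sqrt{s_1})$ and $y|_W=p|_W$. Hence every $y\in P_{C(Y)}(p)$ satisfies $y_{a_1}=y_{b_1}\neq0$ and $y|_W=p|_W$. Each $v\in W$ is joined to $a_1$ or $b_1$ by an edge on which $\gamma$ vanishes. Therefore $y_{a_1}\perp\spn\{p_v\}_{v\in W}=X$, and so $y\notin X^V$. This contradicts Corollary~\ref{c:crit}.
\end{proof}

For infinite graphs, the missing dimension in Proposition~\ref{p:obs} no longer changes the distance. Instead, it prevents the distance from being attained.

\begin{proposition}\label{p:infinite}
Suppose that $X$ is separable and infinite-dimensional, that $G$ is infinite and connected, and that $C\neq\varnothing$. If $G$ is not complete bipartite or $\gamma\neq0$, then $C$ is not proximinal.
\end{proposition}
\begin{proof}
Fix $\bar x\in C$.

\emph{Step 1: reduction to countable $V$.} Take a countably infinite set of vertices that contains the support of $\bar x$ and, if $G$ is not complete bipartite, a triangle or an induced path on four vertices. Add a connecting path for each pair of its vertices. The subgraph induced by the resulting set is countably infinite and connected, contains every edge on which $\gamma\neq0$, and satisfies our hypotheses. By Lemma~\ref{l:restrict}, we may assume that it is $G$.

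\emph{Step 2: the obstruction.} Enumerate $E$, give the $j$th edge the weight $4^{-j}$, and let $z$ satisfy \eqref{e:z}. The signs of $z$ are arbitrary unless specified below. We have $\sum_v|z_v|\leq2\sum_{uv\in E}\sqrt{\omega_{uv}}<\infty$. So the families $\rho_v:=|z_v|^{1/2}$ and $\eta_v:=z_v/\rho_v$ belong to $\ell^2(V)$.

If $G$ is not bipartite, define in $X\oplus\ell^2(V)$
\[
x_v:=(\bar x_v,\rho_v\delta_v)\quad\text{and}\quad e':=(0,\eta).
\]

If $G$ is bipartite, then there are $a\in L$ and $b\in R$ such that $ab\notin E$ or $\gamma_{ab}\neq0$. If $ab\notin E$, set $\tau:=1$. Otherwise, choose the sign of $z_b$ and $\tau>0$ so that $\tau^2z_az_b=\gamma_{ab}$. No vertex is adjacent to both $a$ and $b$. For $v\in W:=V\smallsetminus\{a,b\}$, we may therefore set
\[
t_v:=\begin{cases}\gamma_{av}/(\tau z_a),&\text{if $av\in E$;}\\ \gamma_{bv}/(\tau z_b),&\text{if $bv\in E$;}\\0,&\text{otherwise.}\end{cases}
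\]
Since $|\gamma_{uv}|\leq\|\bar x_u\|\|\bar x_v\|$, we have $t\in\ell^2(W)$. In $\RR^3$, let $\xi_0:=(1,0,0)$, $\xi_{\pm1}:=(1,1,\pm\sqrt2)$, and $\zeta:=(1,-1,0)$, so that
\[
\scal{\xi_1}{\xi_{-1}}=\scal{\zeta}{\xi_{\pm1}}=0\quad\text{and}\quad\scal{\xi_0}{\xi_{\pm1}}=\scal{\xi_0}{\zeta}=1.
\]
In $\RR^3\oplus X\oplus\ell^2(V)$, define
\[
x_v:=\begin{cases}(\tau z_v\xi_0,0,0),&\text{if $v\in\{a,b\}$;}\\(t_v\xi_{\sigma_v},\bar x_v,\rho_v\delta_v),&\text{if $v\in W$,}\end{cases}
\qquad\text{and}\qquad e':=(\zeta/\tau,0,\eta).
\]
An edge $uv$ inside $W$ has $\sigma_u=-\sigma_v$, so $\scal{x_u}{x_v}=\scal{\bar x_u}{\bar x_v}=\gamma_{uv}$. An edge $uv$ with $u\in\{a,b\}$ and $v\in W$ has $\scal{x_u}{x_v}=\tau z_ut_v=\gamma_{uv}$. If $ab\in E$, then $\scal{x_a}{x_b}=\tau^2z_az_b=\gamma_{ab}$. Moreover, $x_a/z_a=x_b/z_b$.

In both cases, $x$ is square-summable and satisfies the constraints, and $\scal{x_v}{e'}=z_v$ for all $v$. The space $Y:=\cspan\{x_v\}_{v\in V}$ is separable, and the coordinates $\rho_v\delta_v$ show that it is infinite-dimensional. With $e:=P_Ye'$, Proposition~\ref{p:obs} provides a closed hyperplane $H$ of $Y$ and $p\in\ell^2(V;H)$ such that $x\in P_{C(Y)}(p)$ and $P_{C(Y)}(p)\cap C(H)=\varnothing$.

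\emph{Step 3: the two distances agree.} Let $f_0:=e/\|e\|$, and let $(f_i)_{i\geq1}$ be an orthonormal basis of $H$. Define linear isometries $A_j\colon Y\to H$ by
\[
A_jf_0:=f_{j+1},\qquad A_jf_i:=f_i\quad(1\leq i\leq j),\qquad A_jf_i:=f_{i+1}\quad(i>j),
\]
and let them act on families entrywise. Then $A_jx\in C(H)$. Also $A_jh\to h$ for every $h\in H$, so $A_jp\to p$ by dominated convergence. Consequently,
\[
d_{C(Y)}(p)\leq d_{C(H)}(p)\leq\|A_jx-p\|\leq\|x-p\|+\|A_jp-p\|\to d_{C(Y)}(p).
\]
It follows that $P_{C(H)}(p)=P_{C(Y)}(p)\cap C(H)=\varnothing$. Since $H$ is isometrically isomorphic to $X$, the set $C$ is not proximinal.
\end{proof}

We can now state the two classifications.

\begin{theorem}[\bf main result: the projection formula]\label{t:formula}
Let $G$ be finite and connected with $n\geq2$ vertices. Then the following are equivalent.
\begin{enumerate}[(i)]
\item\label{t:1} For every $p\in X^V$ and every maximizer $M\in\MM$ of the concave function $\varphi_p$ in \eqref{e:phi},
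\[
P_C(p)=\menge{x\in C}{Mx=p}\neq\varnothing\quad\text{and}\quad d_C^2(p)=\|p\|^2-\gamma(M)-\langle p,M^\dagger p\rangle.
\]
\item\label{t:2} $C\neq\varnothing$, and $d_{C(Y)}(p)=d_C(p)$ for every $p\in X^V$ and every $Y\supseteq X$.
\item\label{t:3} At least one of the following holds:
\begin{enumerate}[(a)]
\item $\dim X\geq n$;
\item $G$ is bipartite and $\dim X=n-1$;
\item $\gamma=0$ and $G$ is complete bipartite;
\item $\gamma=0$, $\dim X=1$, and $G$ is perfect.
\end{enumerate}
\end{enumerate}
If these conditions fail, then the formula in \ref{t:1} fails on a nonempty open set of points $p$. Whether or not they hold,
\begin{equation}\label{e:single}
P_C(p)=\{M^{-1}p\}
\end{equation}
for every nondegenerate $p$ and every maximizer $M$ of $\varphi_p$. In cases (a) and (b), the nondegenerate points contain a dense open subset of $X^V$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:cert}, \ref{t:1} says that every point is exact. This implies \ref{t:2} by Corollary~\ref{c:crit}. Conversely, assume \ref{t:2}. If $\dim X\geq n$, then \ref{t:1} holds by Proposition~\ref{p:dual}\ref{d:1}. Otherwise $d_C(p)$ is attained by compactness, and Corollary~\ref{c:crit} gives \ref{t:1}.

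Proposition~\ref{p:suff} shows that \ref{t:3} implies \ref{t:1}. Now assume \ref{t:1}, and suppose that (a) and (b) fail, i.e., $d<\nu$. Then $\gamma=0$ by Proposition~\ref{p:nonzero}. If $d\geq2$, then Proposition~\ref{p:zero} gives (c). If $d=1$, then Proposition~\ref{p:suff}\ref{s:3} gives (d).

If \ref{t:3} fails, then $X$ is finite-dimensional, so the points that are not exact form an open set by Lemma~\ref{l:limit}. The last two claims are Propositions~\ref{p:dual}\ref{d:2} and~\ref{p:suff}\ref{s:1}.
\end{proof}

\begin{theorem}[\bf main result: proximinality]\label{t:prox}
Let $G$ be arbitrary, and suppose that $C\neq\varnothing$.
\begin{enumerate}[(i)]
\item\label{x:1} If $X$ is finite-dimensional or nonseparable, then $C$ is proximinal.
\item\label{x:2} If $X$ is separable and infinite-dimensional, then $C$ is proximinal if and only if every infinite component of $G$ is a complete bipartite graph on which $\gamma$ vanishes.
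\end{enumerate}
\end{theorem}
\begin{proof}
\ref{x:1}: If $X$ is finite-dimensional, then each map $x\mapsto\scal{x_u}{x_v}$ is weakly continuous. So $C$ is weakly closed, and hence proximinal \cite[Proposition~3.14]{BC}. If $X$ is nonseparable, then Proposition~\ref{p:room} applies to every $p$, because $p$ has countable support.

\ref{x:2}: Let $(C_i)_{i\in I}$ be the crosses of the components, and denote restriction to a component by the superscript $i$. If $x\in P_C(p)$, then $x^i\in P_{C_i}(p^i)$, since otherwise $x$ could be improved on that component. Conversely, suppose that $x^i\in P_{C_i}(p^i)$ for all $i$, and fix $\bar x\in C$. Then $\|x^i-p^i\|\leq\|\bar x^i-p^i\|$, so the $x^i$ form a square-summable family, which lies in $P_C(p)$. Thus $C$ is proximinal if and only if every $C_i$ is. Finite components give proximinal sets by Proposition~\ref{p:room}. Infinite components are settled by Fact~\ref{f:hel} and Proposition~\ref{p:infinite}.
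\end{proof}

\begin{remark}
We compare the two theorems with earlier work and describe their scope.
\begin{enumerate}[(i)]
\item {\bf (one edge)} For $n=2$, case (a) or (b) holds for every $X$ and $\gamma$, which is why no dimension condition appears in \cite{BKW1,BKW2}. If $\lambda$ is the off-diagonal entry of $M$ and $|\lambda|<1$, then
\[
\varphi_{(x_0,y_0)}(M)=\|x_0\|^2+\|y_0\|^2-2\gamma\lambda-\frac{\|x_0+y_0\|^2}{2(1+\lambda)}-\frac{\|x_0-y_0\|^2}{2(1-\lambda)}.
\]
For $\gamma=0$, maximizing this expression turns \eqref{e:single} into \eqref{e:BKW}. The set-valued cases correspond to $\lambda=\pm1$.
\item {\bf (what is new)} Sufficiency in cases (c) and (d) rests on Facts~\ref{f:hel} and~\ref{f:GLS}. Sufficiency in case (a) reflects the known convexity of the squared Bures distance between Gram matrices; see \cite{BJL} and, for Bures projections, \cite{AT}. We do not claim these ideas. To our knowledge, the new results are case (b) for general bipartite graphs and levels, the completeness of the list (a)--(d) for every $G$, $\gamma$, and $X$, and the classification in Theorem~\ref{t:prox}.
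\item {\bf (other thresholds)} We have $\nu\leq|E|$, with equality only for trees and for graphs whose only cycle is odd. So Beck's condition $\dim X\geq|E|$ is improved for all other connected graphs, and from quadratic to linear in $n$ for dense ones. The closest precedent for a sharp threshold is \cite[Theorem~4.1]{XZT}: strong duality holds for all targets in the nearest $2d\times2k$ symplectic matrix problem if and only if $d\geq2k-1$. This parallels the case $\Gamma=\Id$ of Example~\ref{ex:matrix} below.
\item {\bf (computation)} For general graphs we do not give $M$ in closed form. By a Schur complement, maximizing $\varphi_p$ is a semidefinite program. We give no formula at points that are not exact; already for $\dim X=1$ and $\gamma=0$, computing $d_C$ is the NP-hard maximum weight stable set problem.
\item {\bf (disconnected graphs)} For a finite disconnected graph, the members of $\MM$ are block diagonal, so Theorem~\ref{t:formula} applies component by component.
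\end{enumerate}
\end{remark}

We close with two special cases.

\begin{example}[\bf matrix products]\label{ex:matrix}
Let $\Gamma\in\RR^{l\times m}$ and
\[
C=\menge{(A,B)\in\RR^{l\times d}\times\RR^{m\times d}}{AB^{\mathsf T}=\Gamma},
\]
with the Frobenius norm. Here $\MM$ consists of the matrices $\left(\begin{smallmatrix}\Id&\Lambda\\ \Lambda^{\mathsf T}&\Id\end{smallmatrix}\right)$ in which $\Lambda$ has operator norm at most $1$. The multiplier formula holds at every $(A_0,B_0)$ if and only if $\Gamma=0$ or $d\geq l+m-1$. At a nondegenerate point, every maximizing $\Lambda$ has norm less than $1$, and the unique nearest point is
\[
\Big((\Id-\Lambda\Lambda^{\mathsf T})^{-1}(A_0-\Lambda B_0),\ (\Id-\Lambda^{\mathsf T}\Lambda)^{-1}(B_0-\Lambda^{\mathsf T}A_0)\Big).
\]
\end{example}

\begin{example}[\bf orthogonal sequences]
Consider the square-summable sequences $(x_i)_{i\geq1}$ in $X=\ell^2$ that satisfy one fixed condition from the following list:
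\begin{enumerate}[(i)]
\item $x_i\perp x_j$ whenever $|i-j|=1$;
\item $x_i\perp x_j$ whenever $i-j$ is odd;
\item $x_i\perp x_j$ whenever $i\neq j$.
\end{enumerate}
These three sets are nested. By Theorem~\ref{t:prox}, the second is proximinal, while the first and the third are not. All three are proximinal if $\ell^2$ is replaced by a finite-dimensional or nonseparable Hilbert space.
\end{example}

\end{document}
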